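# An Adaptive State Observer for Multimachine Power Systems with Unknown Lossy Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the state of the flux-decay multimachine model when the network, including its topology, is unknown. Only the active power, reactive power and field voltage of each generator are measured. We assume known machine parameters and a reciprocal, inductive, eventually constant network with arbitrary losses. We also assume known bounds on the admittances and the trajectory, with positive internal and field voltages. We construct a finite-memory observer that needs no initial guess. If a measured excitation index eventually stays above a preassigned threshold, however small, the observer recovers the voltages, the speeds, and the angle differences modulo $\pi$. If each field voltage stays on average on one side of twice the internal voltage, by a given margin, then reaching the threshold once suffices for the voltages and speeds. If these sides are known, the voltages and speeds need no excitation at all, and fewer than these $n$ bits do not suffice. Under the same margin, on a connected network with positive reactive powers, one arbitrarily small step in each field voltage supplies excitation.

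## 1. Introduction

Dynamic state estimation supports the monitoring and control of power systems during transients (Zhao et al., 2019). A centralized estimator relies on a reduced admittance matrix. This matrix absorbs the loads and changes with every switching action, so it is a particularly unreliable part of the model.

Bobtsov et al. (2020a) gave a globally convergent observer for the lossy flux-decay model; see also Ortega et al. (2020). It requires the exact network, all rotor angles and an excitation condition. They left open the adaptation to poorly known lines and the verification of the excitation condition. They also noted that centralized angle measurements are unlikely to be available.

Other designs avoid the network by measuring terminal voltages and currents with phasor measurement units (Lorenz-Meyer et al., 2020, 2022; Bobtsov et al., 2020b). Kandivalasa and Netto (2026) give an algebraic observability test for network models. Yi et al. (2026) study when a general observation problem can be reduced to a nonlinear regression. We know of no convergent observer for an unknown network that uses only the signals of Bobtsov et al. (2020a).

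There are two obstacles. First, their regressor contains a transition matrix that depends on the lines, so the lines do not enter it linearly. Second, eliminating the network leaves one scalar equation per machine, and this equation is unstable at heavy load. The stable error dynamics on which adaptive observers without excitation usually rest (Besançon, 2000) are therefore missing.

Our main contribution is an observer that uses *neither the network nor the angles*. Under Assumptions 1–3 below, and once the network stops changing, we prove the following.

- A measured excitation condition implies convergence of the whole state, with angle differences taken modulo $\pi$ (Proposition 2).
- Under an averaged margin condition, the voltages and speeds require excitation only once (Proposition 2), or none if one bit per machine is supplied (Proposition 1).
- Under that margin, on a connected network with positive reactive powers, arbitrarily small steps provide excitation (Proposition 3).
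- Without excitation the $n$ bits are necessary, and the ambiguity modulo $\pi$ is always present (Proposition 5).

The design has three ingredients.

1. The scalar equation is concave, and integrating it forward and backward gives two candidates for each voltage. Attractor–repeller pairs of such equations are well known (Gasull and Llibre, 1990; Longo et al., 2021). Backward integration of unstable dynamics comes from stable inversion (Devasia et al., 1996).
2. Reciprocity (Penfield et al., 1970) gives a linear regression that contains no line parameter. It selects the right candidates and the unknown angle offsets. Treating these offsets as parameters follows Ortega et al. (2015). Related uses of reciprocity and eigenvectors appear in antenna calibration (Kaltenberger et al., 2010) and in angle estimation for known networks (Guzel and Zhang, 2024).
3. The selected candidates are delayed and inexact. We couple them to an adaptive copy of the plant, and a small-gain argument gives asymptotically exact estimates of the present state. The gradient delay is handled as in Langford et al. (2009).

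Section 2 states the problem. Section 3 gives the observer and its convergence proof. Section 4 studies the excitation condition, and Section 5 concludes.

## 2. System Model and State Observer Problem Formulation

We consider $n\ge2$ machines,

$$
\dot\delta_i=\omega_i,\qquad 
\dot\omega_i=-D_i\omega_i+d_i(P_{mi}-P_{ei}),\qquad 
\dot E_i=-\frac{E_i}{\tau_i}-b_iI_{di}+u_i. \tag{1}
$$

Here $\delta_i$ is the rotor angle, $\omega_i$ the speed deviation, $E_i$ the internal voltage and $\tau_iu_i$ the field voltage. The powers are $P_{ei}=E_iI_{qi}$ and $Q_{ei}=E_iI_{di}$, and $b_i=(x_{di}-x'_{di})/\tau_i$. With $j=\sqrt{-1}$ and $s_i:=P_{ei}-jQ_{ei}$, the network equations are

$$
V_i:=E_ie^{j\delta_i},\qquad 
I_i:=(I_{qi}-jI_{di})e^{j\delta_i}=\frac{s_i}{E_i}e^{j\delta_i},\qquad I=YV. \tag{2}
$$

This is model (1)–(3) of Bobtsov et al. (2020a). The diagonal entries of $Y$ are their $G_{mii}+jB_{mii}$, and a line with angle $\alpha_{il}$ gives the entry $j|Y_{il}|e^{-j\alpha_{il}}$. Matrices carry the Frobenius norm and the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$.

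**Assumption 1.** The signals $P_{ei},Q_{ei},u_i$ are measured. The positive constants $D_i,d_i,P_{mi},\tau_i,b_i$ are known.

**Assumption 2.** The unknown matrix $Y(t)$ is piecewise constant. It is reciprocal, $Y=Y^\top$, and inductive, $\operatorname{Im}Y\preceq0$. A bound $\|Y\|\le\bar y$ is known.

**Assumption 3.** There are known positive constants such that $\underline E\le E_i(t)\le\bar E$, $\underline u\le u_i(t)\le\bar u$ and $|\omega(0)|\le\bar\omega$.

The conductances need not be small. These assumptions imply that $\omega$, $s$ and $\dot E$ are uniformly bounded.

**Problem Formulation.** Generate causal estimates such that, with $\tilde{(\cdot)}:=\hat{(\cdot)}-(\cdot)$,

$$
\lim_{t\to\infty}\tilde E(t)=0,\qquad \lim_{t\to\infty}\tilde\omega(t)=0, \tag{3}
$$

$$
\lim_{t\to\infty}\sin\big(\tilde\delta_i(t)-\tilde\delta_l(t)\big)=0\quad\text{for all }i,l. \tag{4}
$$

## 3. Main Result

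We first construct two candidates for each voltage and a test that chooses between them. We then give the observer.

### 3.1 A network-free description of the voltage dynamics

Fix $0<\underline x<\underline E^2$ and $\bar x>\bar E^2$. Let $\phi(\xi)=\sqrt\xi$ on $[\underline x,\bar x]$, and extend $\phi$ to $\mathbb R$ by its second-order Taylor polynomials at the endpoints. Then $\phi$ is $C^2$, and $-\phi''$ lies between two positive constants. By (1), $E_i^2$ solves

$$
\dot\xi=-\frac{2}{\tau_i}\xi+2u_i\phi(\xi)-2b_iQ_{ei}, \tag{5}
$$

whose coefficients are measured. Its linearization along $E_i^2$ has the transition function

$$
\Phi_i(t):=\exp\int_0^t\lambda_i,\qquad \lambda_i:=\frac{u_i}{E_i}-\frac2{\tau_i}.
$$

Assumption 3 gives a bound $|\lambda_i|\le\bar\lambda$.

**Definition 1.** Let $\mu>0$ and $c\ge0$. Machine $i$ has *mode* $\sigma_i\in\{+,-\}$ on an interval, with *margin* $(\mu,c)$, if

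$$
-\sigma_i\int_{t'}^{t}\lambda_i\ \ge\ \mu(t-t')-c\qquad\text{for all }t'\le t\text{ in the interval.}
$$

In mode $+$ the ratio of field voltage to internal voltage is below 2 on average, and in mode $-$ it is above 2. At an equilibrium, mode $-$ means $(x_{di}-x'_{di})I_{di}>E_i$. If $(E_i,u_i)$ converges to a point with $\tau_iu_i\ne2E_i$, the machine has a mode on $[0,\infty)$ with some margin, whatever the transient.

Fix a period $T>0$ and an integer $m\ge1$, and put

$$
t_k:=kT,\quad J_k:=[t_k,t_{k+1}],\quad W_k:=[t_{k-2m},t_{k+2m+1}],\quad t_k^+:=t_{k-m},\quad t_k^-:=t_{k+m+1}.
$$

For each $k\ge2m$ we define two solutions of (5):

- $\xi_i^+$ starts from $\bar x$ at the left end of $W_k$ and runs forward;
- $\xi_i^-$ starts from $\underline x$ at the right end of $W_k$ and runs backward.

The *candidates* are $E_i^\pm:=\operatorname{rt}(\xi_i^\pm)$, where $\operatorname{rt}(\xi)$ is the square root of the projection of $\xi$ onto $[\underline x,\bar x]$. We suppress their dependence on $k$.

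Below, $C$ denotes constants that depend only on $n$, the machine parameters, the known bounds, $T,\underline x,\bar x$ and the margin. They do not depend on the trajectory, the network, $m$, or the gain $\gamma$ introduced later. Constants $C_*$ may also depend on the tuning. We write

$$
\underline D:=\min_iD_i,\qquad \epsilon_m:=e^{-\min(\mu,\underline D)mT}.
$$

The index $i$ is omitted in the next three lemmas.

**Lemma 1.** There are constants $0<\underline\kappa\le\bar\kappa$, depending only on $\underline u,\bar u,\underline x,\bar x$, such that for every solution $\xi\not\equiv E^2$ of (5),

$$
\frac{d}{dt}\,\frac{\Phi}{\xi-E^2}=\kappa(t)\Phi,\qquad \underline\kappa\le\kappa(t)\le\bar\kappa. \tag{6}
$$

The solutions $\xi^\pm$ exist on all of $W_k=:[t_a,t_b]$, and $\xi^-<E^2<\xi^+$ there.

*Proof.* By uniqueness, $e:=\xi-E^2$ never vanishes. Taylor's formula gives $\dot e=\lambda e-\kappa e^2$, where $\kappa=-u\phi''$ with $\phi''$ evaluated at an intermediate point. This is (6). Integration gives

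$$
\frac{\Phi(t)}{\xi^+(t)-E^2(t)}=\frac{\Phi(t_a)}{\bar x-E^2(t_a)}+\int_{t_a}^t\kappa^+\Phi,
\qquad
\frac{\Phi(t)}{E^2(t)-\xi^-(t)}=\frac{\Phi(t_b)}{E^2(t_b)-\underline x}+\int_t^{t_b}\kappa^-\Phi. \tag{7}
$$

Both right-hand sides are bounded below by positive numbers, which excludes finite escape. ∎

**Lemma 2.** Suppose the machine has mode $\sigma$ on $W_k$ with margin $(\mu,c)$. Put $r_0:=\mu e^{-c}/(2\bar\kappa)$.

(a) $|\xi^\sigma-E^2|\le C\epsilon_m$ on $J_k$ and at $t_k^\sigma$.

(b) $|\xi^{-\sigma}-E^2|\ge1/C$ on $W_k$.

(c) If a solution of (5) has error $e_0:=|\xi-E^2|(t_k^\sigma)\le r_0$, then it extends to $J_k$, and $|\xi-E^2|\le C\epsilon_me_0$ there.

*Proof.* Let $\sigma=+$, so that $\Phi(t)/\Phi(t')\le e^{c-\mu(t-t')}$ for $t'\le t$. Dropping the integral in the first identity of (7) gives (a). The second identity gives

$$
\frac1{E^2-\xi^-}\le e^c\Big(\frac1{\underline E^2-\underline x}+\frac{\bar\kappa}{\mu}\Big),
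$$

which is (b). For (c) we may take $e_0>0$. For $t\ge t_k^+$ in $W_k$ we have $\int_{t_k^+}^t\kappa\Phi\le\Phi(t_k^+)/(2r_0)$. Hence (6) gives

$$
\frac{\Phi(t)}{|\xi(t)-E^2(t)|}\ge\frac{\Phi(t_k^+)}{2e_0},
$$

and (c) follows. The case $\sigma=-$ is the same with time reversed. ∎

The modes are defined through the unmeasured voltage. The next lemma shows that their existence follows from a measured condition.

**Lemma 3.** For each $\beta>0$ there are an integer $p$ and a margin $(\mu_\beta,c_\beta)$, independent of $m$, with the following property. If $m\ge p$ and $\xi^+(t_k)-\xi^-(t_k)\ge\beta/2$ for all large $k$, then the machine has a mode with this margin on some half-line.

*Proof.* For each such $k$, one of $\xi^\pm(t_k)$ is at distance at least $\beta/4$ from $E^2(t_k)$. By (7),

$$
\min\Big\{\int_{t_{k-2m}}^{t_k}\Phi,\ \int_{t_k}^{t_{k+2m}}\Phi\Big\}
\le\frac{4\Phi(t_k)}{\underline\kappa\beta}\le R\int_{J_k}\Phi,
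\qquad R:=\frac{4e^{\bar\lambda T}}{T\underline\kappa\beta}.
$$

Let $p:=\lceil2R\rceil$ and $M_l:=\int_{t_{lp}}^{t_{(l+1)p}}\Phi$. For $lp\le k<(l+1)p$, the two integrals on the left are at least $M_{l-1}$ and $M_{l+1}$, respectively. Summing over these $p$ values of $k$ gives

$$
\min\{M_{l-1},M_{l+1}\}\le M_l/2\qquad\text{for all large }l.
$$

Suppose $M_{l+1}\le M_l/2$ for one such $l$. The inequality at $l+1$ then forces $M_{l+2}\le M_{l+1}/2$, and the halving continues forever. Otherwise $M_l\ge2M_{l-1}$ for all large $l$.

On the $l$-th interval, $\Phi$ is within a factor $e^{\bar\lambda pT}$ of $M_l/(pT)$. The two cases therefore give modes $+$ and $-$, with $\mu_\beta=(\ln2)/(pT)$ and $c_\beta=2\bar\lambda pT+\ln2$. ∎

### 3.2 Generation of a regression via reciprocity

Consider the dynamic extension

$$
\dot{\hat\omega}_i=-D_i\hat\omega_i+d_i(P_{mi}-P_{ei}),\qquad \dot\zeta_i=\hat\omega_i, \tag{8}
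$$

started at zero. Then $|\tilde\omega(t)|\le\bar\omega e^{-\underline Dt}$. The unknown offset $\theta:=\zeta-\delta$ satisfies $\dot\theta=\tilde\omega$, so it converges.

Put $Z:=\operatorname{diag}(e^{j\zeta_i})$. For a positive vector signal $X$ define

$$
\mathcal V[X]:=ZX,\qquad \mathcal I[X]:=Z\operatorname{col}(s_i/X_i),\qquad 
\psi_i[X]:=\mathcal V_i[X]\wedge\mathcal I_i[X],
$$

where $(f\wedge g)(t,t'):=f(t)g(t')-f(t')g(t)$. The regressor is the linear map

$$
\Psi_k:\mathbb C^{2n}\to\mathcal L_2(J_k\times J_k),\qquad 
\Psi_kv:=\sum_i\big(v_i^+\psi_i[E^+]+v_i^-\psi_i[E^-]\big).
$$

Its singular values are computed from a $2n\times2n$ Gram matrix. Let $\varsigma_2$ denote the second smallest singular value. The *excitation index* is

$$
\Delta_k:=\min\Big\{\varsigma_2(\Psi_k),\ \min_i\big(\xi_i^+(t_k)-\xi_i^-(t_k)\big)\Big\}. \tag{9}
$$

It depends only on measured data.

**Lemma 4.** Fix $\beta>0$ and a margin, and let $m$ be sufficiently large. Suppose that $Y$ is constant on $J_k$, that the machines have modes $\sigma_i$ on $W_k$ with this margin, and that $\Delta_k\ge\beta$. Then every unit vector $v$ minimizing $\|\Psi_kv\|$ satisfies $|v_i^{\sigma_i}|>|v_i^{-\sigma_i}|$ for all $i$.

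*Proof.* Since $Y=Y^\top$, we have $V(t)^\top I(t')=V(t')^\top I(t)$ on $J_k\times J_k$, that is,

$$
\sum_iV_i\wedge I_i=0. \tag{10}
$$

Now $\mathcal V_i[E]=e^{j\theta_i}V_i$ and $\mathcal I_i[E]=e^{j\theta_i}I_i$. With $q_i:=e^{-2j\theta_i(t_k)}$ it follows that

$$
\Big\|\sum_iq_i\psi_i[E]\Big\|\le Ce^{-\underline Dt_k}\le C\epsilon_m. \tag{11}
$$

Let $\bar q\in\mathbb C^{2n}$ have entries $\bar q_i^{\sigma_i}=q_i$ and $\bar q_i^{-\sigma_i}=0$. By (11) and Lemma 2(a), $\|\Psi_k\bar q\|\le C\epsilon_m$. Expanding $\bar q$ in right singular vectors gives

$$
\operatorname{dist}(\bar q,\mathbb Cv)\le\|\Psi_k\bar q\|/\varsigma_2(\Psi_k). \tag{12}
$$

For large $m$ this is at most $1/4$. A multiple of $v$ then has modulus at least $3/4$ in the entries $(i,\sigma_i)$ and at most $1/4$ in the others. ∎

### 3.3 Proposed state observer

Let $\Pi$ be the projection onto the compact convex set

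$$
\mathcal H:=\{H\in\mathbb C^{n\times n}:\ \|H\|\le\bar y,\ \operatorname{Im}(v^*Hv)\le0\ \text{for all }v\}.
$$

With $\Theta:=\operatorname{diag}(e^{j\theta_i})$, the matrix $H(t):=\Theta Y\Theta^*$ belongs to $\mathcal H$ and satisfies

$$
\mathcal I[E]=H\,\mathcal V[E],\qquad I_d=-\operatorname{Im}(Z^*HZE). \tag{13}
$$

The estimates are given by (8) and, for $t_k\le t<t_{k+1}$,

$$
\dot{\hat E}_i=-\frac{\hat E_i}{\tau_i}+b_i\operatorname{Im}(Z^*\hat H_kZ\hat E)_i+u_i,
\qquad \hat\delta_i=\zeta_i+\tfrac12\arg\hat q_i, \tag{14}
$$

with $\arg0:=0$. Initially $\hat E=0$, $\hat q_i=1$, $\hat\sigma_i=+$ and $\hat H_0=\dots=\hat H_{4m}=0$. For each $k\ge2m$, *step $k$* is carried out at time $t_{k+2m+1}$.

1. **Select.** Compute $\xi^\pm$ and $\Delta_k$. If $\Delta_k\ge\beta$, take a unit minimizer $v$ of $\|\Psi_kv\|$ and let $\hat\sigma_i$ be a sign that maximizes $|v_i^\pm|$. Otherwise keep $\hat\sigma$.

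2. **Refine.** For each $i$, with $\sigma=\hat\sigma_i$, project $\hat E_i^2(t_k^\sigma)$ onto the interval of length $r_0$ centred at $\xi_i^\sigma(t_k^\sigma)$. Integrate (5) from this value at $t_k^\sigma$ across $J_k$, and put $\check E_i:=\operatorname{rt}(\xi)$ there. If the solution escapes, put $\check E_i:=\underline E$.

3. **Adapt.** Set
$$
\hat H_{k+2m+1}=\Pi\big(\hat H_{k+2m}-\gamma g_k\big),\qquad 
g_k:=\int_{J_k}\big(\hat H_k\mathcal V[\check E]-\mathcal I[\check E]\big)\mathcal V[\check E]^*\,dt. \tag{15}
$$

4. **Align.** If $\Delta_k\ge\beta$, let $\hat q\in\mathbb C^n$ be a unit minimizer of $\|\sum_i\hat q_i\psi_i[\check E]\|$. Otherwise keep $\hat q$.

Call step $k$ *regular* if $k\ge2m$, $Y$ is constant on $J_k$, and each machine has on $W_k$ the mode $\hat\sigma_i$ used in that step, with margin $(\mu,c)$. Let $N_K$ be the number of indices in $\{0,\dots,K\}$ that are not regular.

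The first result holds however $\hat\sigma$ is chosen, and involves no excitation.

**Proposition 1.** Consider (1), (2) under Assumptions 1–3. Fix a margin $(\mu,c)$ and take $r_0$ from Lemma 2. There are $m_0$ and $\gamma_0>0$ such that, for $m\ge m_0$ and $0<\gamma\le\gamma_0/m$, the estimates $\hat E,\hat\omega$ are bounded and

$$
\sum_{k=0}^K\ \sup_{J_k}|\tilde E|^2\le C_*(1+N_K)\qquad\text{for all }K. \tag{16}
$$

The constants are the same for all admissible networks and trajectories. In particular, (3) holds if $Y$ is eventually constant, the machines have modes with this margin on a half-line, and these modes are supplied as $\hat\sigma$.

*Proof.* Define the prediction error $\varepsilon(t):=(\hat H_k-H(t))\mathcal V[E]$ on $J_k$. Put

$$
\varepsilon_k^2:=\int_{J_k}|\varepsilon|^2,\qquad \Sigma_K:=\sum_{k=0}^K\varepsilon_k^2,\qquad H_k:=H(t_k).
$$

*From prediction error to voltage error.* By (13) and (14),

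$$
\frac12\frac d{dt}\sum_i\frac{\tilde E_i^2}{b_i}
=-\sum_i\frac{\tilde E_i^2}{\tau_ib_i}
+\operatorname{Im}\big((Z\tilde E)^*\hat H_kZ\tilde E\big)
+\operatorname{Im}\big((Z\tilde E)^*\varepsilon\big).
$$

The middle term is nonpositive because $\hat H_k\in\mathcal H$. Thus, for some $a>0$ depending only on the machine parameters,

$$
|\tilde E(t)|^2\le Ce^{-at}+C\int_0^te^{-a(t-t')}|\varepsilon(t')|^2dt'.
$$

Since $|\varepsilon|\le C$, we obtain

$$
|\tilde E|\le C,\qquad \sum_{k=0}^K\sup_{J_k}|\tilde E|^2\le C(1+\Sigma_K). \tag{17}
$$

*From voltage error to refinement error.* Put $\eta_k:=\sup_{J_k}(|\check E-E|+\|H-H_k\|)$ for regular steps, and $\eta_k:=1$ otherwise.

Take $m$ so large that the bound in Lemma 2(a) is at most $r_0/4$. In a regular step, the interval used for refinement then contains $E_i^2(t_k^\sigma)$. The restarted solution therefore has initial error at most $\min\{r_0,C|\tilde E(t_k^\sigma)|\}$. Lemma 2(c) gives

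$$
\eta_k\le C\epsilon_m\big(|\tilde E(t_k^+)|+|\tilde E(t_k^-)|\big)+Ce^{-\underline Dt_k}. \tag{18}
$$

At most $m+1$ of the times $t_k^-$, $k\le K$, exceed $t_K$. Hence (17) yields

$$
\sum_{k=0}^K\eta_k^2\le C(1+N_K)+C\epsilon_m^2(m+1+\Sigma_K). \tag{19}
$$

*From refinement error to prediction error.* Put $g_k:=0$ for $k<2m$, so that the recursion in (15) holds for all $k\ge0$. In a regular step,

$$
\langle\hat H_k-H_k,g_k\rangle=\operatorname{Re}\int_{J_k}\big((\hat H_k-H_k)\mathcal V[\check E]\big)^*\big(\hat H_k\mathcal V[\check E]-\mathcal I[\check E]\big)dt.
$$

By (13), each factor differs from $\varepsilon$ by at most $C\eta_k$. Therefore

$$
\langle\hat H_k-H_k,g_k\rangle\ge\tfrac12\varepsilon_k^2-C\eta_k^2,
\qquad \|g_k\|^2\le C(\varepsilon_k^2+\eta_k^2). \tag{20}
$$

These inequalities also hold in the other steps, where $\eta_k=1$ and all terms are bounded.

Let $U_k:=\|\hat H_{k+2m}-H_k\|^2$. Since $\Pi$ is nonexpansive, $\|\hat H_{k+2m}-\hat H_k\|\le\gamma\sum_{l=k-2m}^{k-1}\|g_l\|$, and

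$$
U_{k+1}\le U_k-\gamma\varepsilon_k^2+C\gamma\eta_k^2+\gamma^2\|g_k\|^2
+2\gamma^2\|g_k\|\sum_{l=k-2m}^{k-1}\|g_l\|+C\|H_{k+1}-H_k\|.
$$

Sum over $0\le k\le K$. The last terms contribute at most $C(1+N_K)$, because $\dot\theta$ decays exponentially and $Y$ is constant in regular steps. The terms in $\gamma^2$ contribute at most $(4m+1)\gamma^2\sum_{k\le K}\|g_k\|^2$. By (20), for $\gamma m$ small enough,

$$
\Sigma_K\le C\gamma^{-1}(1+N_K)+C\sum_{k=0}^K\eta_k^2. \tag{21}
$$

*Closing the loop.* Insert (19) into (21). The coefficient of $\Sigma_K$ on the right is $C\epsilon_m^2$, which is at most $1/2$ for large $m$. Thus $\Sigma_K\le C_*(1+N_K)$, and (17) gives (16). Under the final hypotheses $N_K$ is bounded, so $\tilde E\to0$. The speed error converges by (8). ∎

We can now state the main result, in which the modes are unknown.

**Proposition 2.** Consider (1), (2) under Assumptions 1–3. Fix any $\beta>0$ and any margin $(\mu,c)$. There are positive $r_0,m_0,\gamma_0$, independent of the network and the trajectory, such that the following holds for $m\ge m_0$ and $0<\gamma\le\gamma_0/m$. Let $Y$ be constant on $[t_{k_1},\infty)$, where $k_1\ge2m$.

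(i) If $\Delta_k\ge\beta$ for all large $k$, the observer ensures (3) and (4).

(ii) Suppose the machines have modes with margin $(\mu,c)$ on $[t_{k_1-2m},\infty)$. If $\Delta_k\ge\beta$ for *one* $k\ge k_1$, the observer ensures (3). If this happens for infinitely many $k$, it also ensures (4).

*Proof.* Decreasing $\mu$ and increasing $c$ only weakens Definition 1. We may therefore tune the observer with $\mu\le\mu_\beta$, $c\ge c_\beta$ and $m_0\ge p$, as given by Lemma 3. That lemma reduces (i) to (ii), with a larger $k_1$.

Under (ii), Lemma 4 shows that each step $k\ge k_1$ with $\Delta_k\ge\beta$ selects the true modes. The remaining steps keep the last selection. All steps from the first such $k$ onward are thus regular, and Proposition 1 gives (3).

To prove (4), consider the steps $k\ge k_1$ with $\Delta_k\ge\beta$. Let $\check\Psi_k$ have columns $\psi_i[\check E]$. By the Courant–Fischer theorem, restricting $\Psi_k$ to its $n$ correct columns cannot decrease $\varsigma_2$. By Lemma 2(a) and (18), this restriction is within $C\epsilon_m$ of $\check\Psi_k$. Hence $\varsigma_2(\check\Psi_k)\ge\beta/2$ if $m_0$ is large.

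By (3), (11) and (18), $\|\check\Psi_kq\|\to0$. As in (12), it follows that $\operatorname{dist}(q,\mathbb C\hat q)\to0$ along these steps. Since $\hat q$ is held between them,

$$
\hat q_i/\hat q_l\to e^{-2j(\theta_i(\infty)-\theta_l(\infty))}.
$$

As $\tilde\delta_i=\theta_i+\frac12\arg\hat q_i$, this proves (4). ∎

**Corollary 1.** Let $P_e,Q_e,u$ be measured with errors bounded by $\nu$. Suppose the hypotheses of Proposition 2(i) or (ii) hold, with $\Delta_k$ computed from the noisy data. There is $\nu_0>0$ such that, for $\nu\le\nu_0$,

$$
\limsup_{t\to\infty}\frac1t\int_0^t\big(|\tilde E|^2+|\tilde\omega|^2\big)\le C_*\nu.
$$

*Proof.* Now $|\tilde\omega|\le C(e^{-\underline Dt}+\nu)$, so $\theta$ and $H$ vary by an additional $C\nu$ on each $J_k$. The noise-free solutions in Lemmas 1 and 2(c) are bounded by $C_*$ on intervals of fixed length. By Gronwall's inequality, small noise changes them by at most $C_*\nu$.

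For small $\nu_0$, the hypothesis of Lemma 3 therefore still holds in case (i). The distance in (12) stays below $1/2$, and in regular steps the refinement interval still contains $E_i^2$. Hence $N_K$ remains bounded.

Add $\nu$ to the definition of $\eta_k$, so that (20) is preserved. The summed inequalities in (17), (19) and (21) each gain at most $C_*\nu(K+1)$, and so does (16). ∎

Two remarks complete the section.

**(R1)** The observer stores a window of fixed length. Each step needs $3n$ scalar integrations, $O(n^2)$ inner products of signals and $O(n^3)$ operations of linear algebra. It does not differentiate any measurement or search over networks or mode patterns.

**(R2)** The matrix $\hat H_k$ need not converge to the true network. By (16), as long as the selected modes remain valid, each unannounced network change adds a bounded amount to the bound on the total squared error.

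## 4. The Excitation Condition

We first show that arbitrarily small steps give a lower bound on $\Delta_k$ that does not deteriorate as $m$ grows. The threshold in Proposition 2 can therefore be fixed before $m$ is chosen.

**Proposition 3.** Under Assumptions 1–3, fix a margin and constants $Q_0,y_0>0$. Choose $\underline x,\bar x$ so that $\bar u\sqrt{\underline x}\le b_iQ_0$ and $\sqrt{\bar x}\ge\tau_i\bar u$ for all $i$. There is $h_0>0$ such that, for all $h\in(0,h_0]$, $A>0$ and $L\ge0$, there are $\beta_0>0$ and $m_1$ with the following property. For $m\ge m_1$, we have $\Delta_k\ge\beta_0$ whenever:

- on $W_k$, the machines have modes with the given margin, and $Q_{ei}\ge Q_0$;
- on $J_k$, $Y$ is constant and the graph with edges $|Y_{il}|\ge y_0$ is connected;
- on $J_k$, each $u_l$ is an $L$-Lipschitz function plus a step of modulus at least $A$ at $t^l:=t_k+lh$.

*Proof.* Lemma 2(b) bounds the second term of (9) from below, so it remains to bound $\varsigma_2(\Psi_k)$.

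The right-hand side of (5) is nonpositive at $\underline x$ and at $\bar x$. Hence $\xi^\pm$ stay in $[\underline x,\bar x]$, and the wrong candidate $E_i':=E_i^{-\sigma_i}$ solves

$$
\dot E_i'=-E_i'/\tau_i-b_iQ_{ei}/E_i'+u_i. \tag{22}
$$

The ratio $\rho_i:=E_i/E_i'$ satisfies $|1-\rho_i|\ge1/C$ by Lemma 2(b). Up to constant unimodular column factors and an error $C\epsilon_m$, the map $\Psi_k$ is

$$
(a,a')\mapsto F:=\sum_i\Big(a_i\,V_i\wedge I_i+a_i'\,(V_i/\rho_i)\wedge(\rho_iI_i)\Big). \tag{23}
$$

Let $[f]_l$ be the jump of $\dot f$ at $t^l$, divided by $e^{j\delta_l(t^l)}$ and by the height of the step. From (1) and (22),

$$
[V_i]_l=[V_i/\rho_i]_l=\mathbf 1_{i=l},\qquad [I_i]_l=Y_{il},\qquad 
[\rho_iI_i]_l=\rho_iY_{il}+\mathbf 1_{i=l}\,\rho_l(1-\rho_l)\frac{I_l}{V_l}.
$$

Put $y_i:=a_i+\rho_ia_i'$ and $z_i:=(1-\rho_i)a_i'V_i$. Applying $[\cdot]_l$ to the first argument of $F$ and $[\cdot]_i$ to the second, with $i\ne l$, gives

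$$
Y_{il}\big(y_l(t^i)-y_i(t^l)\big). \tag{24}
$$

Applying $[\cdot]_l$ to the first argument and setting the second equal to $t^l$ gives

$$
\sum_i(y_l-y_i)Y_{li}V_i-\Big(\big(Y+\operatorname{diag}(s_i/E_i^2)\big)z\Big)_l, \tag{25}
$$

with all signals evaluated at $t^l$.

Freeze the signals in (24), (25) at $t_k$, and restrict $(a,a')$ to the hyperplane $y_1(t_k)=0$. By connectedness, the quantities (24) bound $y$. Moreover,

$$
-\operatorname{Im}\Big(z^*\big(Y+\operatorname{diag}(s_i/E_i^2)\big)z\Big)\ge Q_0|z|^2/\bar E^2.
$$

So (24) and (25) together bound $z$, and hence $a'$ and $a$, with uniform constants. Freezing changes these quantities by at most $Ch|(a,a')|$. There are thus $h_0\le T/(n+1)$ and $c_1>0$ such that, for each unit vector of the hyperplane, one of the quantities (24), (25) has modulus at least $c_1$.

Each signal $f$ in (23) has a uniformly Lipschitz derivative between the steps. For $0<r\le h$, the jump of $\dot f$ at $t^l$ therefore equals

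$$
\frac{f(t^l+r)-2f(t^l)+f(t^l-r)}r+O(r).
$$

Choose $r$ small in terms of $h,A,L$ and the fixed constants. Then each of (24), (25) is within $c_1/2$ of a linear combination of at most nine values of $F$, with uniformly bounded coefficients. This gives a uniform positive lower bound on $\sup|F|$. Since $F$ is uniformly Lipschitz, it also gives one on $\|F\|$.

By the Courant–Fischer theorem, this last bound is a lower bound on $\varsigma_2$ of the map (23). For large $m$ it exceeds twice the error $C\epsilon_m$. ∎

Free transients also produce the required rank, in the following sense.

**Proposition 4.** Let $u$ and $Y=Y^\top$ be constant, and let $Y$ have a connected graph and nonzero diagonal entries. Fix initial values of $\delta$, $E$ and a solution $E'$ of (22), with $E_i,E_i'>0$ and $E_i\ne E_i'$. For all initial speeds outside the zero set of a nonzero polynomial, the map (23) has rank $2n-1$ on every sufficiently short initial interval.

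*Proof.* By (10) the rank is at most $2n-1$. If $F=0$, differentiating in $t'$ at $t'=t$ gives

$$
\sum_i(a_i+a_i')f_i+2\sum_ia_i'h_i=0,
$$

where $f_i:=V_i\dot I_i-I_i\dot V_i$ and

$$
h_i:=V_iI_i\Big(\frac1{E_i}-\frac1{E_i'}\Big)\Big(u_i-b_iQ_{ei}\Big(\frac1{E_i}+\frac1{E_i'}\Big)\Big).
$$

Since $\sum_if_i=0$, it suffices to prove that $f_2,\dots,f_n,h_1,\dots,h_n$ are linearly independent.

Their time derivatives at the initial instant are polynomials in $\omega$. Only the part $\sum_i\omega_i\partial/\partial\delta_i$ of the vector field raises the degree in $\omega$. The leading homogeneous parts are therefore obtained by freezing $E,E',\omega$, moving the angles as $\delta+\omega t$, and replacing $f_i$ by

$$
j\sum_lY_{il}V_iV_l(\omega_l-\omega_i).
$$

Take $\omega$ with rationally independent entries, and let $l$ be a neighbour of $i$. The identity $2jV_iI_iQ_{ei}=V_i^2|I_i|^2-E_i^2I_i^2$ shows that the frozen $h_i$ contains the frequency $3\omega_i-\omega_l$. Its coefficient is a nonzero multiple of $Y_{ii}\bar Y_{il}$, and no other frozen function contains this frequency. So no $h_i$ occurs in a linear relation among the frozen functions.

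In a relation among the frozen $f_i$, the frequency $\omega_i+\omega_l$ forces equal coefficients across each edge. By connectedness, the frozen $f_2,\dots,f_n$ are independent.

Some maximal minor of the Taylor coefficients of the frozen functions is thus nonzero. It is the leading homogeneous part of the corresponding minor for the actual functions, which is the required polynomial. ∎

Proposition 4 is qualitative. It gives no threshold, and it treats $E'$ as fixed, whereas the observer's wrong candidate depends on the trajectory. We do not claim that every fault gives $\Delta_k\ge\beta$.

Finally, two features of the results cannot be improved.

**Proposition 5.** Consider any machine parameters.

(a) For suitable bounds in Assumptions 2 and 3, there are $2^n$ admissible connected networks with equilibria that have identical $\delta,P_e,Q_e,u$ and pairwise different voltages. Each mode pattern occurs once. Without excitation, any side information that ensures (3) on all of them must therefore take $2^n$ values, even if the angles are measured.

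(b) Under Assumptions 1–3, no observer can determine the angle differences better than modulo $\pi$.

*Proof.* (a) Take $\delta=\omega=0$, $P_{ei}=P_{mi}$, $Q_{ei}=2/(\tau_ib_i)$ and $u_i=3/\tau_i$. Let $\mathcal L$ be the Laplacian of a connected graph. For each $E\in\{1,2\}^n$ put

$$
Y:=\operatorname{diag}(s_i/E_i^2)+(1-j)\operatorname{diag}(E)^{-1}\mathcal L\operatorname{diag}(E)^{-1}.
$$

Then $Y=Y^\top$, $\operatorname{Re}Y\succ0$, $\operatorname{Im}Y\prec0$ and $(YE)_i=s_i/E_i$. Also $\tau_i\dot E_i=3-E_i-2/E_i=0$. The value $E_i=2$ has mode $+$, and $E_i=1$ has mode $-$.

(b) Add $\pi$ to $\delta_i$ and change the signs of the off-diagonal entries in row and column $i$ of $Y$. This preserves the assumptions and all measured signals. ∎

## 5. Concluding Remarks and Future Research

Under Assumptions 1–3, an eventually constant network and a measured excitation condition, the powers and field voltages determine the state of the lossy flux-decay model, with angle differences taken modulo $\pi$. No line parameter is needed. When the machines keep their modes with a given margin, the voltages lack exactly one bit of information per machine. Reciprocity recovers these bits from a single sufficiently excited interval.

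The following questions remain open.

- Trajectories that linger where the field voltage equals twice the internal voltage are not covered, because the two candidates merge there.
- No phase reference is required, but the records must share a time base. Unknown delays and unknown machine parameters have not been treated.
- The tuning bounds are conservative, and we report no simulations. The size of $\Delta_k$ under realistic faults in large networks remains to be evaluated.
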